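# Cross-Validation and SURE for Arbitrary Convex Penalties: When the Shape of the Score Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adusumilli, Kasy and Wilson (2026) show that Ridge and Lasso estimators tuned by leave-one-out cross-validation (CV) behave asymptotically like normal-means estimators tuned by Stein's unbiased risk estimate (SURE). Their limit involves the distribution of the score only through its variance. We ask whether the equivalence holds for every convex penalty. It does if and only if the zero-bias transforms of all one-dimensional projections of the score are the projections of a single random vector. Elliptical scores have this property. Gaussian regression with an intercept does not.

More precisely, we determine the largest amount, over all convex penalties, by which the choice of CV can asymptotically miss the minimum of SURE. Two regression designs with the same Gaussian limit and the same penalty can have limiting risks of at most $2$ and of nearly $p/2$, where $p$ is the dimension. Letting both the size and the number of folds grow always restores the equivalence.

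## 1 Introduction

**Background.** Adusumilli, Kasy and Wilson (2026), henceforth AKW, study penalized empirical risk minimization when the true parameter is of order $n^{-1/2}$. The rescaled unpenalized estimator then converges to $\hat\theta\sim N(\theta_0,\Sigma)$, where $\Sigma$ is the variance of the score. AKW prove that tuning by leave-one-out CV amounts, in the limit, to tuning by SURE. They give one argument for Ridge and another for the Lasso on a finite grid.

**The shape of the score.** One might expect the same conclusion for any convex penalty, since the central limit theorem erases everything about the score except $\Sigma$. But leave-one-out CV perturbs the estimator by one observation at a time, and a single observation is not Gaussian. Can the limiting risk of a cross-validated estimator depend on the shape of the score distribution? For which distributions is this impossible?

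**Main result.** Both questions are settled by one number. For a centered random vector $V$ with variance $\Sigma$, define the *defect*

$$
\delta(V)=\sup_P\Big\{\operatorname*{ess\,inf}_{x}\ \operatorname{tr}\big(\Sigma\nabla P(x)\big)-E[V\cdot P(V)]\Big\},\tag{1}
$$

where $P$ ranges over the proximal maps of convex penalties minimized at $0$. Take $V$ to be the score. For every compact family of convex penalties, CV asymptotically minimizes SURE to within $\delta(V)$. No smaller constant works, even along the path of a single strongly convex penalty. Finally, $\delta(V)=0$ exactly when $V$ satisfies the zero-bias condition in the abstract. In that case the risk theorem of AKW extends to the full path of every norm, and of every other nonnegative homogeneous convex penalty.

**Key steps.** First, CV equals training loss plus a finite difference of the proximal map, taken in the direction of the score. Second, we magnify the proximal map around a typical point. The magnified maps need not become linear, because CV is free to move the tuning parameter, but they inherit a lower bound on $\operatorname{tr}(\Sigma\nabla P)$. This leads to (1). Third, we show that any map in (1) can be planted, at all small scales, inside an otherwise quadratic penalty.

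The penalties in the third step are built for the purpose, and we do not claim that any penalty in common use misbehaves. They have Lipschitz gradients, and they could not be twice continuously differentiable.

**Literature.** The closest work is AKW. We use their framework, and our uniqueness argument for homogeneous penalties adapts their radial argument for Ridge and Lasso. Earlier links between CV and covariance penalties include Stone (1977) and Efron (2004). Wilson, Kasy and Mackey (2020) approximate leave-one-out fits for nonsmooth penalties. Dæhlen, Hjort and Hobæk Haff (2026) study tuning for estimators that depend smoothly on the tuning parameter. In proportional asymptotics, Patil et al. (2021) prove uniform consistency of CV for Ridge, and Zou et al. (2024) bound its error for nondifferentiable penalties.

The zero-bias transform is due to Goldstein and Reinert (1997). Their multivariate version (2005) allows a different vector for each entry of $\Sigma$, whereas we need one vector for all entries. Fathi et al. (2022) use zero-biasing to bound the bias of SURE under non-Gaussian noise. Here the limiting noise is Gaussian, and it is CV that is affected. Magnification and the planting of rescaled patterns are familiar in the calculus of variations (Morrey, 1952; Fonseca and Müller, 1992).

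**Roadmap.** Section 2 gives the setup, Section 3 the results and lemmas, and Section 4 examples. Section 5 concludes. The proofs of the theorems and lemmas are in Appendices A–D.

## 2 Setup

The dimension $p$ and a positive definite matrix $\Sigma$ are fixed. We write $s=\operatorname{tr}\Sigma$, and $W_2$ for the quadratic Wasserstein distance.

### 2.1 Definitions

Let $\mathcal P$ be the set of 1-Lipschitz maps $P:\mathbb R^p\to\mathbb R^p$ that are gradients of convex functions and satisfy $P(0)=0$. These are exactly the proximal maps of closed proper convex functions minimized at $0$ (Moreau, 1965). By Arzelà–Ascoli, $\mathcal P$ is compact under locally uniform convergence.

**Definition 1 (Penalties).** A *penalty family* consists of closed proper convex functions $\pi_\lambda$, minimized at $0$ and indexed by a compact metric space $\Lambda$, such that

$$P_\lambda(\theta)=\operatorname*{argmin}_x\ \tfrac12\|x-\theta\|^2+\pi_\lambda(x)$$

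is continuous in $\lambda$. The *path* of a finite convex $\pi\ge0$ with $\pi(0)=0$ is the family $\pi_\lambda=\lambda\pi$, $\lambda\in[0,\infty]$. Here $\pi_\infty$ imposes the constraint $\pi=0$, and distances are measured in the coordinate $1/(1+\lambda)$.

A family may have any number of tuning parameters.

**Definition 2 (Cross-validation).** Split i.i.d. observations $Z_n^1,\dots,Z_n^n$ into $K$ folds $I_k$ of size $d=n/K$. Leave-one-out is $d=1$. Given a loss $l$, put

$$
L_{n,k}(\theta)=\sum_{i\in I_k}l(\theta/\sqrt n,Z_n^i),\qquad L_n=\sum_kL_{n,k},\qquad \bar L_n(\theta,\theta_0)=E[L_n(\theta)-L_n(\theta_0)].
$$

Let $\hat\theta_n^\lambda$ minimize $L_n+\pi_\lambda$, and let $\hat\theta_n^{\lambda,-k}$ minimize $L_n-L_{n,k}+\pi_\lambda$. Let $\lambda_n^*$ be a measurable minimizer, up to $o_p(1)$, of

$$CV_n(\lambda)=\sum_kL_{n,k}(\hat\theta_n^{\lambda,-k}).$$

The CV-tuned estimator is $\hat\theta_n^*=\hat\theta_n^{\lambda_n^*}$.

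**Definition 3 (SURE).** Let $f(\lambda,\theta)=\operatorname{tr}(\Sigma\nabla P_\lambda(\theta))$ if $P_\lambda$ is differentiable at $\theta$, and $f(\lambda,\theta)=s$ otherwise. Thus $0\le f\le s$. Put

$$q(\lambda,\theta)=\tfrac12\|\theta-P_\lambda(\theta)\|^2,\qquad SURE=q+f.$$

Up to an additive constant, this is the definition in AKW, including their convention at kinks. Let $\underline{SURE}$ be its lower semicontinuous envelope in $\lambda$, which has the same infimum and attains it. For $c\ge0$, define

$$\Lambda_c(\theta)=\Big\{\lambda:\ \underline{SURE}(\lambda,\theta)\le\inf_{\lambda'}SURE(\lambda',\theta)+c\Big\}.$$

A *SURE-tuned estimate* is any $P_\lambda(\theta)$ with $\lambda\in\Lambda_0(\theta)$.

**Definition 4 (Defect and zero bias).** Let $V$ have mean $0$ and variance $\Sigma$. Write $\Gamma(P)=E[V\cdot P(V)]$, and define $\delta(V)$ by (1) with $P\in\mathcal P$. A random vector $V^*$ is a *joint zero-bias transform* of $V$ if

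$$E[(u\cdot V)F(u\cdot V)]=(u^\top\Sigma u)\,E[F'(u\cdot V^*)]\tag{2}$$

for all $u\in\mathbb R^p$ and all smooth $F$ with bounded derivative.

For a given $u\ne0$, (2) says that $u\cdot V^*$ has the zero-bias distribution of $u\cdot V$. Linear maps show that $\delta(V)\ge0$, and $\Gamma\ge0$ shows that $\delta(V)\le s$.

### 2.2 Assumptions

**Assumption 1 (Loss).** The function $l(\cdot,z)$ is finite and convex. On a fixed neighborhood of $0$, its Hessian exists, is bounded by $B(z)$, and is $B(z)$-Lipschitz. Moreover $\sup_nE[B(Z_n^1)^2]<\infty$ and $E[\nabla^2l(0,Z_n^1)]=I+O(n^{-1/2})$.

**Assumption 2 (Scores).** The scores $X_n^i=-\nabla l(\theta_0/\sqrt n,Z_n^i)$ have mean $0$, variance $\Sigma+O(n^{-1/2})$, and uniformly bounded fourth moments. They converge in distribution to some $X$.

**Assumption 3 (Folds).** $K\to\infty$, and $d$ is either fixed or tends to infinity.

Assumptions 1 and 2 cover least squares with enough moments and logistic regression, in coordinates that normalize the Hessian. From now on $r=K^{-1/2}$, and $V$ is the limiting score of one fold:

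$$
V=d^{-1/2}(X^1+\dots+X^d)\ \text{ if } d\text{ is fixed},\qquad V\sim N(0,\Sigma)\ \text{ if }d\to\infty,
$$

where the $X^i$ are independent copies of $X$.

**Coupling.** Bonis (2020, Theorem 1) shows that the normalized sum of $n$ i.i.d. centered vectors with identity variance is within $Cn^{-1/2}$ of $N(0,I)$ in $W_2$. The constant depends only on $p$ and a bound on the fourth moment. We may therefore place all samples on one probability space, together with a single $\hat\theta\sim N(\theta_0,\Sigma)$, so that

$$\theta_0+n^{-1/2}\sum_iX_n^i=\hat\theta+O_p(n^{-1/2}).\tag{3}$$

We work on the completion of this space.

## 3 Main results and intermediate lemmas

Assumptions 1–3 are maintained throughout.

**Theorem 1 (Every convex penalty).** *For every penalty family, $\hat\theta_n^*=P_{\lambda_n^*}(\hat\theta)+o_p(1)$ and*

$$\operatorname{dist}\big(\lambda_n^*,\Lambda_{\delta(V)}(\hat\theta)\big)\to_p0.$$

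*If $\Lambda$ is finite, or if $\nabla P_\lambda(\theta)$ exists and is jointly continuous, then $\delta(V)$ may be replaced by $0$.*

The last case includes the path of every strongly convex $C^2$ penalty, for which $\nabla P_\lambda=(I+\lambda\nabla^2\pi(P_\lambda))^{-1}$.

**Theorem 2 (The constant is exact).** *Let $0\le c<\delta(V)$. There is a strongly convex $\pi$ with Lipschitz gradient, equal to $\frac12\|\theta\|^2$ outside a thin spherical shell, whose path has the following properties for every $\theta_0$.*

1. *For some nonempty open annulus $\mathcal A$ and some $\eta>0$,*
$$\Pr\big(\hat\theta\in\mathcal A,\ \operatorname{dist}(\lambda_n^*,\Lambda_c(\hat\theta))<\eta\big)\to0.$$
2. *No subsequence of $\|\hat\theta_n^*\|$ converges in distribution to the norm of a SURE-tuned estimate, however ties are broken. At $\theta_0=0$, the same holds for their losses.*

**Theorem 3 (When the defect vanishes).** *$\delta(V)=0$ if and only if $V$ has a joint zero-bias transform.*

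A Gaussian vector is its own joint zero-bias transform. The three theorems thus give the following.

**Corollary 1.** *Leave-one-out CV satisfies $\operatorname{dist}(\lambda_n^*,\Lambda_0(\hat\theta))\to_p0$ for the path of every convex penalty if and only if the score $X$ has a joint zero-bias transform. If $d\to\infty$, this convergence holds for every score distribution and every penalty family.*

**Corollary 2 (Convergence of risk).** *Suppose that $\delta(V)=0$, and consider the path of a positively homogeneous convex penalty of any degree $\alpha\ge1$. The SURE-tuned estimate $\hat\theta^*$ is almost surely unique, and*

$$\bar L_n(\hat\theta_n^*,\theta_0)\to_d\tfrac12\|\hat\theta^*-\theta_0\|^2.$$

For general families, SURE can have ties with positive probability, which is why Theorem 1 is stated for sets. For example, take $p=\Sigma=1$, $\Lambda=\{0,1\}$ and $P_0=\mathrm{id}$. Let $P_1\in\mathcal P$ equal $\theta-2/(5-\theta)$ on $[2,3]$. Both values of SURE then equal $1$ throughout $(2,3)$.

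### 3.1 Outline of proof

Removing a fold moves the argument of $P_\lambda$ by about $-rV$. This suggests the magnified map and its average,

$$
P_\lambda^{\xi,r}(v)=\frac{P_\lambda(\xi)-P_\lambda(\xi-rv)}{r},\qquad \tau_r(\lambda,\xi)=\Gamma(P_\lambda^{\xi,r}).
$$

Note that $P_\lambda^{\xi,r}\in\mathcal P$. CV turns out to be SURE with $f$ replaced by $\tau_r$.

For fixed $\lambda$, $\tau_r\to f$ almost everywhere. The convergence need not be uniform in $\lambda$, since $\tau_r$ is continuous while $f$ may jump. To control minimizers, we compare infima instead. For nonempty open $O\subset\Lambda$, let

$$m_O(\theta)=\inf_{\lambda\in O}f(\lambda,\theta).$$

This is a single bounded function of $\theta$. We apply the Lebesgue differentiation theorem to it, and so avoid any regularity of $f$ in $\lambda$.

For the converse we perturb isotropic Ridge. Its criterion is

$$J(\lambda,\theta)=\tfrac12\Big(\frac{\lambda}{1+\lambda}\Big)^2\|\theta\|^2+\frac{s}{1+\lambda}.$$

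Minimizing $J$ gives the James–Stein-type estimate $\theta^{JS}=(1-s/\|\theta\|^2)_+\theta$. At $\|\theta\|=R$, the minimum value is $J^*(R)=s-s^2/(2R^2)$ if $R^2\ge s$, and $J^*(R)=R^2/2$ otherwise. The perturbation creates a dip in CV that SURE does not share.

### 3.2 Intermediate lemmas

**Lemma 1 (CV as a finite difference).** *There are random $c_n$ and $\xi_n^\lambda$, with $\sup_\lambda\|\xi_n^\lambda-\hat\theta\|=O_p(r)$, such that $\hat\theta_n^\lambda=P_\lambda(\xi_n^\lambda)$ for all $\lambda$ with probability tending to one, and*

$$\sup_\lambda\big|CV_n(\lambda)-c_n-q(\lambda,\hat\theta)-\tau_r(\lambda,\xi_n^\lambda)\big|\to_p0.$$

**Lemma 2 (Fixed tuning parameter).**

1. *For all $\lambda,\theta$ and $C<\infty$, $\limsup_{r\to0}\sup_{\|\xi-\theta\|\le Cr}\tau_r(\lambda,\xi)\le f(\lambda,\theta)$. If $P_\lambda$ is differentiable at $\theta$, then $\tau_r(\lambda,\xi)\to f(\lambda,\theta)$ uniformly over these $\xi$.*
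2. *Each $m_O$ is Lebesgue measurable. A constant lower bound on $f(\lambda,\cdot)$ that holds almost everywhere holds everywhere.*

**Lemma 3 (Moving tuning parameter).** *If $\theta$ is a Lebesgue point of $m_O$ and $C<\infty$, then*

$$\liminf_{r\to0}\ \inf_{\lambda\in O,\ \|\xi-\theta\|\le Cr}\tau_r(\lambda,\xi)\ \ge\ m_O(\theta)-\delta(V).$$

**Lemma 4 (Planting a proximal map).** *Let $P\in\mathcal P$ and $t\in(0,1)$ satisfy $\operatorname{tr}(\Sigma\nabla P)\ge ts$ almost everywhere. Fix $R_0>0$ and $\epsilon\in(0,1/4)$. Put $\rho=tR_0$ and*

$$G(R)=\tfrac12(R-\rho)^2+ts-J^*(R).$$

*Let $\mathcal A_0$ be the set of $\theta$ such that*

$$\big|\|\theta\|-R_0\big|<\epsilon(1-t)R_0,\qquad 5\epsilon s<G(\|\theta\|)<ts-\Gamma(P)-5\epsilon s.$$

*For $w>0$ write $S_k=\{x:|\|x\|-\rho|<kw\}$. For every sufficiently small $w$, there is a strongly convex $\pi$ with Lipschitz gradient, equal to $\frac12\|x\|^2$ outside $S_1$, whose path satisfies:*

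1. *$CV_n(\lambda)-c_n-J(\lambda,\hat\theta)\to_p0$ uniformly over those $\lambda$ with $P_\lambda(\hat\theta)\notin S_2$.*
2. *For $\theta\in\mathcal A_0$, the unique SURE-tuned estimate is $\theta^{JS}$, and it lies outside $S_3$. If $P_\lambda(\theta)\in S_3$, then $\underline{SURE}(\lambda,\theta)$ exceeds its minimum by at least $G(\|\theta\|)-4\epsilon s$.*
3. *$\Pr(\hat\theta\in\mathcal A_0,\ P_{\lambda_n^*}(\hat\theta)\notin S_2)\to0$.*

## 4 Examples

Appendix D shows that (2) is equivalent to

$$E[V\cdot\nabla h(V)]=E[\operatorname{tr}(\Sigma\nabla^2h(V^*))]\quad\text{for all }h\in C_c^\infty.\tag{4}$$

**Scalar and elliptical scores.** For $p=1$, the zero-bias transform always exists (Goldstein and Reinert, 1997). Next let $V$ be spherical with variance $I$. By the divergence theorem, $E[V\cdot\nabla h(V)\mid\|V\|=R]$ is $R^2/p$ times the average of $\Delta h$ over the ball of radius $R$. Since $E\|V\|^2=p$, (4) holds with $V^*$ a mixture of uniform distributions on balls. Invertible linear maps preserve (2), so every elliptical score has zero defect. This includes all five simulation designs of AKW.

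**Regression with an intercept.** Truncating $F(x)=x^3$ in (2) and passing to the limit gives

$$E(u\cdot V)^4=3(u^\top\Sigma u)\,E(u\cdot V^*)^2.$$

This is an identity of polynomials in $u$. Zero defect therefore forces $E(u\cdot V)^4=0$ for every *complex* $u$ with $u^\top\Sigma u=0$.

Consider the loss $\frac12(y-w\cdot\beta)^2$, with an intercept, $p-1\ge1$ independent standard normal regressors, and an independent standard normal error $U$. Then $X=U(1,W_2,\dots,W_p)$ and $\Sigma=I$. At $u=(1,\mathrm i,0,\dots,0)$,

$$E(u\cdot X)^4=3(1-6+3)=-6.$$

For folds of fixed size $d$, $E(u\cdot V)^4=-6/d$. So no fixed fold size makes CV equivalent to SURE for all convex penalties in this model.

The defect does decay with $d$. Every $P\in\mathcal P$ satisfies

$$|v\cdot P(v)-v'\cdot P(v')|\le\|v-v'\|(\|v\|+\|v'\|).\tag{5}$$

Hence $\delta(V)\le2\sqrt s\,W_2(V,N(0,\Sigma))=O(d^{-1/2})$ for any score.

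**The one-way layout.** Keep the loss and the error, take $d=1$, and let the regressor be $\sqrt p$ times a uniformly chosen coordinate vector. Again $\Sigma=I$.

Let $P$ be the proximal map of $\kappa N$, where $N(x)=\frac12\|x\|_4^2$ and $\kappa=p^{1/4}$. On the coordinate axes $P(x)=x/(1+\kappa)$, so $\Gamma(P)\le p^{3/4}$. Away from the origin,

$$\Delta N(x)\le3\|x\|^2/\|x\|_4^2\le3\sqrt p.$$

Therefore $\operatorname{tr}\nabla P=\operatorname{tr}(I+\kappa\nabla^2N)^{-1}\ge p-3p^{3/4}$, and

$$p-4p^{3/4}\le\delta(X)\le p.$$

For large $p$ the defect is nearly as large as any defect can be. This has a direct consequence for risk.

**Corollary 3.** *Let $\eta\in(0,1)$ and $\theta_0=0$. For all large $p$, there is a convex penalty for which leave-one-out CV satisfies*

$$
\begin{aligned}
\limsup_nE\min\{\bar L_n(\hat\theta_n^*,0),p\}&\le2&&\text{with }N(0,I)\text{ regressors},\\
\liminf_nE\min\{\bar L_n(\hat\theta_n^*,0),p\}&\ge(1-\eta)p/2&&\text{in the one-way layout}.
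\end{aligned}
$$

Both designs have the limit experiment $N(\theta_0,I)$, in which the unpenalized estimator has risk $p/2$.

*Proof.* Choose $t<1$ with $t^2>1-\eta$. Apply Lemma 4 in the one-way layout, with the map $P$ above, $R_0=\sqrt p$, $\epsilon=t^2/20$ and $w\le1$. The function $x\mapsto G(x\sqrt p)/p$ is continuous, does not depend on $p$, and equals $t^2/2$ at $x=1$. For large $p$, the set $\mathcal A_0$ thus contains $\{|\|\theta\|/\sqrt p-1|<\eta'\}$ for a fixed $\eta'>0$. So $\Pr(\hat\theta\notin\mathcal A_0)$ is exponentially small in $p$.

In both designs $\bar L_n(\theta,0)=\frac12\|\theta\|^2$. Part 3 of the lemma gives the lower bound, since $\rho=t\sqrt p$.

With Gaussian regressors the score is spherical, so Theorem 1 applies with $\delta=0$. Every SURE-tuned estimate equals $\hat\theta^{JS}$ on $\mathcal A_0$ and has norm at most $\|\hat\theta\|$ elsewhere. The upper bound follows from $\frac12E\|\hat\theta^{JS}\|^2\le E(\chi_p^2-p)^2/(2p)=1$. ∎

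## 5 Conclusion

Convexity and a Gaussian limit experiment do not suffice to make leave-one-out CV equivalent to SURE. The worst discrepancy over convex penalties is exactly the defect of the score, and it vanishes precisely under a joint zero-bias condition. Folds that grow in size, however slowly, remove the discrepancy for every family at once.

The penalties in Theorem 2 are not homogeneous. We have not determined the worst discrepancy within the class of norms when $\delta(V)>0$.

## Appendix A. Proof of Lemma 1

**Step 0 (Preliminary bounds).** It suffices to argue on the event $\|\hat\theta\|\le R-1$, for each fixed $R$. Constants $C$ may depend on $R$. Let

$$\Phi_n(\theta)=\theta-\nabla L_n(\theta),\qquad V_k=d^{-1/2}\sum_{i\in I_k}X_n^i,\qquad B_k=d^{-1}\sum_{i\in I_k}B(Z_n^i).$$

On the ball $\|\theta\|\le R$, Assumption 1 gives $\|\nabla^2L_n-I\|\le e_n=O_p(n^{-1/2})$ and $\|\nabla^2L_{n,k}\|\le r^2B_k$. Also $\Phi_n(\theta_0)$ is the left side of (3). Hence, uniformly on this ball,

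$$
\Phi_n\text{ is }e_n\text{-Lipschitz},\qquad \Phi_n=\hat\theta+O_p(n^{-1/2}),\qquad\|\nabla L_{n,k}+rV_k\|\le Cr^2B_k.\tag{6}
$$

Put $H_k=\|V_k\|+CrB_k$. The averages $r^2\sum_kB_k^2$ and $r^2\sum_kH_k^2$ are $O_p(1)$. The $V_k$ have bounded fourth moments, so $\max_krH_k=o_p(1)$.

**Step 1 (Localization).** With probability tending to one, $L_n$ and all $L_n-L_{n,k}$ are strictly convex on the ball and have positive outward derivatives on its boundary. Each $\pi_\lambda$ is nondecreasing along rays from $0$. So all the estimators exist, are unique, and lie in the ball.

**Step 2 (One fold).** Write $x=\hat\theta_n^\lambda$ and $x_k=\hat\theta_n^{\lambda,-k}$, and set $\xi=\xi_n^\lambda=\Phi_n(x)$. The first-order conditions are

$$x=P_\lambda(\xi),\qquad x_k=P_\lambda\big(\Phi_n(x_k)+\nabla L_{n,k}(x_k)\big).$$

Since $P_\lambda$ is 1-Lipschitz, (6) gives $\|x_k-x\|\le e_n\|x_k-x\|+rH_k$. When $e_n\le1/2$, it follows that

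$$\|x_k-x\|\le2rH_k,\qquad\|x_k-P_\lambda(\xi-rV_k)\|\le2e_nrH_k+Cr^2B_k.$$

By (6), $L_{n,k}(x_k)-L_{n,k}(x)$ is within $Cr^2B_k\|x_k-x\|$ of $rV_k\cdot(x-x_k)$. Summing over folds,

$$
CV_n(\lambda)-L_n(x)=\frac1K\sum_kV_k\cdot P_\lambda^{\xi,r}(V_k)+O\Big(e_nr^2\sum_kH_k^2+r^3\sum_kB_kH_k\Big).
$$

The remainder is $o_p(1)$, uniformly in $\lambda$.

**Step 3 (Averaging).** The $V_k$ are i.i.d., converge in distribution to $V$, and have bounded fourth moments. Their empirical distribution therefore converges to that of $V$ in $W_2$, in probability. By (5),

$$\sup_{P\in\mathcal P}\Big|\frac1K\sum_kV_k\cdot P(V_k)-\Gamma(P)\Big|\to_p0.$$

Finally, (6) gives $\sup_\lambda\|\xi_n^\lambda-\hat\theta\|=O_p(r)$, and $L_n(\theta)=c_n+\frac12\|\theta-\hat\theta\|^2+o_p(1)$ uniformly on the ball, with $c_n=L_n(\hat\theta)$. Thus $L_n(x)=c_n+q(\lambda,\hat\theta)+o_p(1)$. ∎

## Appendix B. Convergence for arbitrary penalties

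### B.1 Proof of Lemma 2

Suppose that $P_\lambda$ is differentiable at $\theta$. For each $v$, $P_\lambda^{\xi,r}(v)\to\nabla P_\lambda(\theta)v$ uniformly over $\|\xi-\theta\|\le Cr$. Since $\|P_\lambda^{\xi,r}(v)\|\le\|v\|$, dominated convergence applies. At any other $\theta$, we have $\tau_r\le s=f$. This proves part 1.

Let $\tau_r^Z$ denote $\tau_r$ computed with $Z\sim N(0,\Sigma)$ in place of $V$. Rademacher's theorem and Gaussian integration by parts give

$$\tau_r^Z(\lambda,\theta)=Ef(\lambda,\theta-rZ).$$

Part 1, applied to $Z$, then yields the claim about constant lower bounds.

Now let $O'$ be a countable dense subset of $O$, and let $m'=\inf_{\lambda\in O'}f(\lambda,\cdot)$, which is measurable. For $\lambda\in O'$,

$$\tau_r^Z(\lambda,\theta)\ge Em'(\theta-rZ).$$

The left side is continuous in $\lambda$, so the inequality extends to all $\lambda\in O$. At a Lebesgue point $\theta$ of $m'$, letting $r\to0$ gives $f(\lambda,\theta)\ge m'(\theta)$ for all $\lambda\in O$ at once. Hence $m_O=m'$ almost everywhere. ∎

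### B.2 Proof of Lemma 3

Take $r_j\to0$, $\lambda_j\in O$ and $\|\xi_j-\theta\|\le Cr_j$ along which the lower limit is attained. By compactness of $\mathcal P$, we may assume that $Q_j=P_{\lambda_j}^{\xi_j,r_j}$ converges locally uniformly to some $Q\in\mathcal P$. Then $\Gamma(Q_j)\to\Gamma(Q)$ by dominated convergence.

For almost every $v$,

$$\operatorname{tr}(\Sigma\nabla Q_j(v))=f(\lambda_j,\xi_j-r_jv)\ge m_O(\xi_j-r_jv).$$

The left side converges to $\operatorname{tr}(\Sigma\nabla Q)$ in the sense of distributions. The right side converges in $L^1_{\rm loc}$ to the constant $m_O(\theta)$, because $\theta$ is a Lebesgue point and $\|\xi_j-\theta\|\le Cr_j$. Thus $\operatorname{tr}(\Sigma\nabla Q)\ge m_O(\theta)$ almost everywhere. By (1), $\Gamma(Q)\ge m_O(\theta)-\delta(V)$. ∎

### B.3 Proof of Theorem 1

The first claim follows from Lemma 1. For the second, fix a countable base of open sets $O$ for $\Lambda$. Then

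$$\underline{SURE}(\lambda,\theta)=q(\lambda,\theta)+\sup_{O\ni\lambda}m_O(\theta).\tag{7}$$

In particular, $\underline{SURE}$ is jointly measurable, and $\Lambda_c$ is a measurable correspondence. Almost every $\theta$ is a Lebesgue point of all these $m_O$.

For $C<\infty$ and $\epsilon_n\to0$, let $A_n(\theta)$ be the set of $\lambda$ such that, for all $\lambda'$,

$$
q(\lambda,\theta)+\inf_{\|\xi-\theta\|\le Cr}\tau_r(\lambda,\xi)\le q(\lambda',\theta)+\sup_{\|\xi-\theta\|\le Cr}\tau_r(\lambda',\xi)+\epsilon_n.
$$

By Lemma 1, $\liminf_n\Pr(\lambda_n^*\in A_n(\hat\theta))$ is arbitrarily close to one if $C$ is large and $\epsilon_n\to0$ slowly enough.

Let $\theta$ be a common Lebesgue point, and suppose that $\lambda_n\in A_n(\theta)$ converges to $\lambda$ along a subsequence. For every basic $O\ni\lambda$ and every $\lambda'$, Lemmas 2 and 3 give

$$q(\lambda,\theta)+m_O(\theta)-\delta(V)\le SURE(\lambda',\theta).$$

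By (7), $\lambda\in\Lambda_{\delta(V)}(\theta)$. Since $\Lambda$ is compact, the largest distance from a point of $A_n(\theta)$ to $\Lambda_{\delta(V)}(\theta)$ tends to zero. This proves the second claim.

In the two special cases, for almost every $\theta$, $\tau_r(\lambda,\xi)\to f(\lambda,\theta)$ uniformly over $\lambda$ and $\|\xi-\theta\|\le Cr$. The same argument then applies with $0$ in place of $\delta(V)$. ∎

### B.4 Proof of Corollary 2

Fix a unit vector $\nu$. Homogeneity gives $P_\lambda(Rx)=RP_\mu(x)$, where $\mu=\lambda R^{\alpha-2}$. Hence

$$\underline{SURE}(\lambda,R\nu)=R^2q(\mu,\nu)+\underline f(\mu,\nu),$$

where $\underline f$ is the lower semicontinuous envelope of $f$ in its first argument. The minimum over $\mu\in[0,\infty]$ is concave in $R^2$, and so is differentiable outside a countable set. At a point of differentiability, every minimizer has $q(\mu,\nu)$ equal to the derivative.

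Two points of the path at the same distance from $\nu$ coincide, because the one with the smaller penalty solves both strictly convex problems. So the SURE-tuned estimate is unique for all but countably many $R$. Polar coordinates give uniqueness almost everywhere.

Theorem 1 now yields $\hat\theta_n^*\to_p\hat\theta^*$. By Assumptions 1 and 2, $\bar L_n(\theta,\theta_0)\to\frac12\|\theta-\theta_0\|^2$ locally uniformly. ∎

## Appendix C. Penalties that attain the bound

### C.1 Proof of Lemma 4

**Step 1 (Localizing the map).** Put $h_0(x)=\frac t2\|x\|^2$. We construct a smooth $h$, equal to $h_0$ outside a ball, whose Hessian has its eigenvalues in a compact subset of $(0,1)$, and such that

$$\nabla h(0)=0,\qquad\operatorname{tr}(\Sigma\nabla^2h)\ge(t-\epsilon)s,\qquad\Gamma(\nabla h)\le\Gamma(P)+\epsilon s.\tag{8}$$

Mollify a potential of $P$ and subtract its tangent plane at $0$. Then take a convex combination with $h_0$, giving $h_0$ a small positive weight. The result $h_1$ has the required eigenvalue bounds and satisfies $\operatorname{tr}(\Sigma\nabla^2h_1)\ge ts$. We can make $\Gamma(\nabla h_1)$ as close to $\Gamma(P)$ as we like.

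Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $N$, set

$$h=h_0+\chi_N\cdot(h_1-h_0),\qquad\chi_N(x)=\chi(\log\|x\|/N).$$

The first two derivatives of $\chi_N$ are $O(1/(N\|x\|))$ and $O(1/(N\|x\|^2))$. Also $|h_1-h_0|\le\|x\|^2$ and $\|\nabla(h_1-h_0)\|\le\|x\|$. Therefore

$$\nabla^2h=\chi_N\nabla^2h_1+(1-\chi_N)tI+O(1/N)$$

uniformly, and $\Gamma(\nabla h)\to\Gamma(\nabla h_1)$ as $N\to\infty$. This gives (8).

**Step 2 (One bump).** Let $\lambda_0=1/t-1$, let $h^*$ be the convex conjugate of $h$, and put

$$\tilde\pi(x)=\big(h^*(-x)-\tfrac12\|x\|^2\big)/\lambda_0.$$

Then $\tilde\pi$ is smooth and minimized at $0$, and its Hessian lies between two positive multiples of $I$. The function $\varphi=\tilde\pi-\frac12\|\cdot\|^2$ is supported inside a ball of some radius $T$. Enlarge $T$ so that

$$2E\big[\|V\|^2\,1(\|V\|>T/2)\big]\le\epsilon s.\tag{9}$$

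Let $Q_\lambda$ be the proximal map of $\lambda\tilde\pi$. By construction, $-Q_{\lambda_0}(-v)=\nabla h(v)$. If $|\lambda/\lambda_0-1|\le2\epsilon$, then

$$
\|Q_\lambda(v)-Q_{\lambda_0}(v)\|\le2\epsilon\|v\|,\qquad\operatorname{tr}\big(\Sigma(I+\lambda\nabla^2\tilde\pi)^{-1}\big)\ge(t-3\epsilon)s.\tag{10}
$$

The first bound follows from the identity $Q_{\lambda_0}(v)=Q_\lambda\big(v+(\lambda/\lambda_0-1)(v-Q_{\lambda_0}(v))\big)$ and from $\|v-Q_{\lambda_0}(v)\|\le\|v\|$. The second follows from (8), since $|(1+\lambda y)^{-1}-(1+\lambda_0y)^{-1}|\le|\lambda/\lambda_0-1|$ for $y\ge0$.

**Step 3 (Bumps in every direction and at every small scale).** Fix $\beta>0$ with $8R_0\beta\,E\|V\|\le\epsilon s$, and put $a_j=j^{-2}$. For each $j$, take a maximal $\beta a_j$-separated set of unit vectors. By a volume bound, each of them has a bounded number of neighbors within distance $2Ta_j/\rho$. We can thus color them with $M$ colors, with $M$ independent of $j$, so that vectors of the same color are more than $2Ta_j/\rho$ apart.

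Put $\rho_j=\rho+3(M+1)T\sum_{i>j}a_i$. To a vector $u$ of color $k\in\{1,\dots,M\}$, assign the center $b=(\rho_j+3kTa_j)u$. Call the set of these centers $\mathcal B_j$. The balls of radius $Ta_j$ around $b\in\mathcal B_j$ are disjoint, across all $b$ and $j$. For $j\ge j_0$, with $j_0$ large, they lie in $S_1$. Define

$$\pi(x)=\tfrac12\|x\|^2+\sum_{j\ge j_0}\sum_{b\in\mathcal B_j}a_j^2\,\varphi\big((x-b)/a_j\big).$$

The partial sums converge uniformly, and their Hessians take only values taken by $\nabla^2\tilde\pi$. Hence $\pi$ is strongly convex with Lipschitz gradient. It is smooth off the sphere $\|x\|=\rho$.

**Step 4 (Outside the shell).** If either $P_\lambda(\theta)$ or $\theta/(1+\lambda)$ lies outside $S_1$, the first-order condition shows that they are equal. If they lie outside $S_2$, then $P_\lambda(\theta')=\theta'/(1+\lambda)$ whenever $\|\theta'-\theta\|<w$. For such $\lambda$ we have $\underline{SURE}=J$, and $\tau_r(\lambda,\xi)\to s/(1+\lambda)$ uniformly as $r\to0$ and $\xi\to\theta$. Lemma 1 gives part 1.

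**Step 5 (SURE inside the shell).** For $\theta\in\mathcal A_0$, the number $\|\theta\|/\rho-1$ is within $\epsilon\lambda_0$ of $\lambda_0$. If $w$ is small and $P_\lambda(\theta)\in S_3$, it follows that

$$|\lambda/\lambda_0-1|\le2\epsilon,\qquad q(\lambda,\theta)\ge\tfrac12(\|\theta\|-\rho)^2-\epsilon s.$$

By (10), $f(\lambda,\cdot)\ge(t-3\epsilon)s$ off the sphere of radius $(1+\lambda)\rho$. By Lemma 2, the bound holds everywhere. Thus

$$SURE(\lambda,\theta)\ge J^*(\|\theta\|)+G(\|\theta\|)-4\epsilon s>J^*(\|\theta\|).$$

These $\lambda$ form an open set, so $\underline{SURE}$ obeys the same bound. So does $J$, by the same computation without the bumps. Hence $\theta^{JS}\notin S_3$, and Step 4 completes the proof of part 2.

**Step 6 (CV inside the shell).** Work on the event $\hat\theta\in\mathcal A_0$, where $\frac34R_0<\|\hat\theta\|<\frac54R_0$. Since $a_{j+1}/a_j\to1$, we can choose $j=j(n)$ with $\kappa=r/a_j\to1$.

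We first find a center that the sample path nearly hits. By (6), with probability tending to one, the map $u\mapsto\Phi_n(\rho_ju)/\|\Phi_n(\rho_ju)\|$ is a contraction of the unit sphere. Let $u$ be its fixed point, and choose $b\in\mathcal B_j$ whose direction is within $\beta a_j$ of $u$. Then $\|b-\rho_ju\|=O(r)$, so $\Phi_n(b)$ has direction $u+o_p(r)$. Put

$$\lambda=\|\Phi_n(b)\|/\|b\|-1,\qquad\zeta=(1+\lambda)b.$$

With probability tending to one, $|\lambda/\lambda_0-1|\le2\epsilon$ and $\|\Phi_n(b)-\zeta\|\le2R_0\beta r$.

The first-order condition for $P_\lambda$, together with $\|Q_\lambda(v)\|\le\|v\|$, gives

$$P_\lambda(\zeta+a_jv)=b+a_jQ_\lambda(v)\quad\text{for }\|v\|\le T.\tag{11}$$

In particular $P_\lambda(\zeta)=b$. Since $\xi_n^\lambda=\Phi_n(P_\lambda(\xi_n^\lambda))$,

$$\|\xi_n^\lambda-\zeta\|\le e_n\|\xi_n^\lambda-\zeta\|+\|\Phi_n(b)-\zeta\|.$$

Hence $\|\xi_n^\lambda-\zeta\|\le4R_0\beta r$. The function $\tau_r(\lambda,\cdot)$ is Lipschitz with constant $2E\|V\|/r$, so $\tau_r(\lambda,\xi_n^\lambda)\le\tau_r(\lambda,\zeta)+\epsilon s$.

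By (11), $P_\lambda^{\zeta,r}(v)=-Q_\lambda(-\kappa v)/\kappa$ for $\|v\|\le T/2$ and large $n$. By (10), this is within $(2\epsilon+o(1))\|v\|$ of $\nabla h(v)$. For all other $v$ the difference is at most $2\|v\|$. Using (8) and (9), we obtain

$$\tau_r(\lambda,\xi_n^\lambda)\le\Gamma(P)+5\epsilon s+o(1).$$

Finally, $P_\lambda(\hat\theta)=b+o_p(1)=\rho\hat\theta/\|\hat\theta\|+o_p(1)$. Lemma 1 yields

$$CV_n(\lambda)-c_n\le\tfrac12(\|\hat\theta\|-\rho)^2+\Gamma(P)+5\epsilon s+o_p(1).$$

On $\mathcal A_0$, the limit of the right side is strictly below $J^*(\|\hat\theta\|)$. Comparison with part 1 proves part 3. ∎

### C.2 Proof of Theorem 2

Choose $P\in\mathcal P$ such that $\gamma=ts-\Gamma(P)>c$, where $ts=\operatorname{ess\,inf}\operatorname{tr}(\Sigma\nabla P)$. We have $t>0$ because $\Gamma\ge0$. We have $t<1$ because $t=1$ forces $P=\mathrm{id}$ and $\gamma=0$.

For $R_0^2>s/(1-t)$ and $\rho=tR_0$,

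$$G(R_0)=\tfrac12\big((1-t)R_0-s/R_0\big)^2,$$

which takes every positive value as $R_0$ varies. Choose $R_0$ with $G(R_0)=(c+\gamma)/2$, and choose $\epsilon$ with $5\epsilon s<(\gamma-c)/2$. Apply Lemma 4. Let $\mathcal A=\{R_1<\|\theta\|<R_2\}\subset\mathcal A_0$ be an annulus around radius $R_0$ on which $G>c+5\epsilon s$ and $\|\theta\|^2>s$.

On $\mathcal A$, every $\lambda\in\Lambda_c(\hat\theta)$ has $\hat\theta/(1+\lambda)\notin S_3$. In contrast, $\hat\theta/(1+\lambda_n^*)\in S_2$ outside an event of vanishing probability. This proves part 1, with $\eta=w/(2R_0)$.

For part 2, let $\mathcal I=(R_1-s/R_1,\ R_2-s/R_2)$. Then $\|\theta^{JS}\|\in\mathcal I$ exactly when $\theta\in\mathcal A$, and no point of $S_3$ has its norm in $\mathcal I$. The norm of any SURE-tuned estimate gives positive probability to every nonempty open subinterval of $\mathcal I$. By the portmanteau theorem and Theorem 1, it suffices to show that

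$$\Pr\big(\|P_{\lambda_n^*}(\hat\theta)\|\in\mathcal I'\big)\to0$$

for each compact interval $\mathcal I'\subset\mathcal I$.

On the event $\hat\theta\in\mathcal A$, this follows from part 3 of Lemma 4. On its complement, write $y=\|\hat\theta\|/(1+\lambda)$. For $y\in\mathcal I$, part 1 of Lemma 4 shows that $CV_n-c_n$ converges uniformly to

$$\tfrac12(\|\hat\theta\|-y)^2+sy/\|\hat\theta\|.$$

This function has second derivative $1$, and its minimizer over $[0,\|\hat\theta\|]$ lies outside $\mathcal I$. From any $y\in\mathcal I'$, a fixed small step toward that minimizer stays in $\mathcal I$ and lowers the function by a fixed amount. So CV selects such a $y$ with vanishing probability.

The claim about losses follows because $\bar L_n(\theta,0)\to\frac12\|\theta\|^2$ locally uniformly and $\hat\theta_n^*=O_p(1)$. ∎

## Appendix D. Proof of Theorem 3

Write $\mathcal Dh=\operatorname{tr}(\Sigma\nabla^2h)$. Suppose that a finite measure $\nu$ satisfies

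$$E[V\cdot\nabla h(V)]=\int\mathcal Dh\,d\nu\quad\text{for all }h\in C_c^\infty.\tag{12}$$

Then (12) extends to every smooth $h$ with bounded Hessian. To see this, multiply $h$ by $\psi(x/R)$, where $\psi\in C_c^\infty$ equals $1$ near $0$. For $R\ge1$, the products have uniformly bounded Hessians and gradients bounded by $C(1+\|x\|)$. Dominated convergence applies as $R\to\infty$.

Taking $h=\frac12\|x\|^2$ shows that $\nu$ is a probability measure. Taking $h$ to be a function of $u\cdot x$ gives (2), with $V^*\sim\nu$. Conversely, (2) for sines and cosines gives (12) by Fourier inversion. So a joint zero-bias transform exists if and only if some finite measure satisfies (12). In particular, (2) and (4) are equivalent.

**Sufficiency.** Suppose that (12) holds. Let $P\in\mathcal P$ satisfy $\operatorname{tr}(\Sigma\nabla P)\ge m$ almost everywhere. A mollified potential $h$ of $P$ has bounded Hessian and $\mathcal Dh\ge m$, so $E[V\cdot\nabla h(V)]\ge m$. The mollified gradients converge uniformly to $P$. Hence $\Gamma(P)\ge m$, and $\delta(V)=0$.

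**Necessity.** Suppose that $\delta(V)=0$, and let $h\in C_c^\infty$. For small $\kappa>0$, the map

$$P(x)=x/2-\kappa\big(\nabla h(x)-\nabla h(0)\big)$$

belongs to $\mathcal P$. Since $EV=0$, inserting it in (1) gives

$$E[V\cdot\nabla h(V)]\le\sup_x\mathcal Dh(x).$$

Applied to both $h$ and $-h$, this shows that $\mathcal Dh\mapsto E[V\cdot\nabla h(V)]$ is a well-defined linear functional on a subspace of $C_0(\mathbb R^p)$. It is dominated by the sublinear functional $g\mapsto\sup g$. By the Hahn–Banach theorem, it extends to $C_0(\mathbb R^p)$ with the same bound. The extension is bounded, and it is positive because $g\le0$ implies $\sup g\le0$. The Riesz representation theorem provides a finite measure satisfying (12). ∎
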